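# Secret-Key Generation Using Finite Compound Sources and Interactive Public Communication: Time Sharing Is the Only Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals generate a secret key from a compound source with finite alphabets and finitely many states, using unlimited interactive public communication. Each nonempty subset of the states has a secret-key capacity. We determine the closure of the set of capacity functions that arise in this way: it consists exactly of the nonnegative functions that satisfy the time-sharing inequalities. In particular, if the individual states have capacities $c_1,\dots,c_b>0$, then the compound capacity is at least $(\sum_s 1/c_s)^{-1}$. No better bound in terms of these numbers holds, even if only the eavesdropper's statistics are unknown. The full loss also occurs in sources that are rich in key. For every $b$ there is a sequence of sources with $b$ eavesdropper states in which each state alone has capacity $(1/9+o(1))H(X)$, where $X$ is the first terminal's observation, while the compound capacity is $(1/(9b)+o(1))H(X)$. Both results follow from a single-letter formula for the interactive capacity of an explicit family of linear compound sources, accurate up to a square-root term.

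## I. Introduction

Correlated observations and a public channel can provide a Secret Key (SK) whose security needs no computational assumption. This was shown by Maurer [1] and by Ahlswede and Csiszár [2]. Their protocols are designed for a known joint distribution, which includes the observation of the eavesdropper.

Tavangaran, Boche, and Schaefer [3] replaced this distribution by a compound source and allowed one public message. For finitely many states they obtained a single-letter lower bound and a multi-letter capacity formula. For degraded sources they showed that the capacity is that of the worst compatible pair of receiver and eavesdropper. A multi-letter formula for a class of quantum sources was given in [4].

This leaves a basic question: how much key can be lost through uncertainty, if the terminals may also interact? Interaction lets them learn their own joint distribution. When the eavesdropper sees only the discussion, it removes the loss altogether [5]. Her statistics, however, cannot be estimated. With $b$ states, the smallest individual capacity is an upper bound, and time sharing gives a lower bound. The two can differ by a factor of $b$.

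Losses of a related kind are known in models without interaction. Khisti [6] showed that the pairwise upper bound for compound wiretap channels [7] is not always tight. Lower bounds for secret sharing [8] quantify a loss with many receivers. Fuller, Reyzin, and Smith [9] found families of distributions that admit no common fuzzy extractor, in a model with one sample and one message. For interactive protocols, the known single-state converses [10], [11] can be applied to each state, but this never gives less than the smallest individual capacity. We know of no earlier interactive converse that goes below it.

In this work we find all closed relations that hold, for every finite compound source, among the interactive capacities of its subsets of states. They are the consequences of time sharing and nothing else. We also show that the full factor $b$ can be lost when every individual capacity is a fixed fraction of $H(X)$, independent of $b$. The main step is a converse for protocols with arbitrarily many rounds.

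Section II describes the model and a family of linear sources. Section III states the results, Section IV proves them, and Section V concludes.

*Notation:* $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. $\mathbb F$ is the field with $q$ elements. All Random Variables (RVs) take finitely many values, and PD stands for probability distribution. $D(\cdot\|\cdot)$ is the relative entropy. Logarithms are to base $q$ when a linear source over $\mathbb F$ is discussed, and to base 2 otherwise.

## II. SK Generation Model

A finite compound source is a family $\mathfrak S=\{XYZ,s\}_{s\in\mathcal S}$ of PDs on a finite set $\mathcal X\times\mathcal Y\times\mathcal Z$, where $\mathcal S$ is finite. In state $s$, Alice, Bob, and Eve observe $n$ independent letters of $X_s$, $Y_s$, and $Z_s$ respectively. The state is the same for all letters.

**Definition 1.** In an *interactive protocol*, Alice and Bob use their observations and independent private randomness to exchange finitely many public messages. The transcript is $F$. They then compute keys $K_{\rm A},K_{\rm B}\in\mathcal K$. There is no constraint on the communication rate or on the number of rounds.

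Every protocol satisfies, for all $x^n,y^n$ and suitable functions $a_1,a_2\ge0$,
$$\Pr(F=f,K_{\rm A}=\kappa\mid x^n,y^n)=a_1(f,\kappa,x^n)\,a_2(f,y^n).\tag{1}$$
Moreover, $K_{\rm A}-(F,Y^n)-K_{\rm B}$ is a Markov chain. As in [3], secrecy is measured by the security index $S(K|V)=\log|\mathcal K|-H(K|V)$.

**Definition 2.** Let $\emptyset\ne\mathcal A\subset\mathcal S$. A rate $R$ is achievable for $\mathcal A$ if, for every $\delta>0$ and all large $n$, some protocol satisfies $\frac1n\log|\mathcal K|>R-\delta$ and
$$\Pr(K_{\rm A}\ne K_{\rm B})<\delta,\qquad S(K_{\rm A}|Z_s^n,F)<\delta\qquad\text{in every state } s\in\mathcal A.$$
The supremum of these rates is $C(\mathcal A)$. If $F$ is a single message from Alice, the supremum is $C_\to(\mathcal A)$.

Thus $C_\to(\mathcal S)$ is the capacity studied in [3] without a rate constraint, and $C_\to\le C$.

We now define the sources used in the proofs. Let $\mathcal U$ be the set of the $q+1$ one-dimensional subspaces of the row space $\mathbb F^2$. We call them *directions*. For $u\in\mathcal U$, fix a nonzero column vector $e_u$ with $ue_u=0$, and put $e_*=0$. For a subspace $\pi\subset\mathbb F^2$ and a matrix $A$ with two rows, $\pi A$ denotes the list of products $vA$, $v\in\pi$.

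**Definition 3.** Let $k\ge1$, and let a map $g_s:[k]\to\mathcal U\cup\{*\}$ be given for each $s\in\mathcal S$. The associated *linear source* is as follows.

- Alice observes $X=(A,B)$, uniform on $\mathbb F^{2\times4k}\times\mathbb F^k$.

- Bob observes $Y=(\Lambda,\varphi_\Lambda(X))$. The seed $\Lambda=(P,N_1,\dots,N_k)$ consists of uniform matrices $P\in\mathbb F^{4k\times k}$ and $N_j\in\mathbb F^{2\times k}$, hence of $m:=6k^2$ symbols, and
$$\varphi_\Lambda(X)=AP+[\,N_1B,\dots,N_kB\,]\in\mathbb F^{2\times k}.$$

- For $g=g_s$, put $M_g(X)=[\,A,\;B_1e_{g(1)},\dots,B_ke_{g(k)}\,]\in\mathbb F^{2\times5k}$. Eve observes
$$Z_s=\big(B_{g^{-1}(*)},\;\;T,\;M_g(X)T,\;\;\xi,\;\Lambda+\xi(X)\big).$$
Here $T\in\mathbb F^{5k\times4k}$ is uniform, and $\xi$ is a uniform linear map $\mathbb F^{9k}\to\mathbb F^m$. The first component is padded with zeros to length $k$.

The RVs $X,\Lambda,T,\xi$ are independent, and are drawn afresh for every letter.

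Only Eve's observation depends on the state, and $H(X)=9k$. If Alice announces $uA$, Bob can solve for almost all of $B$. So can Eve, except for the symbols $B_j$ with $g(j)=u$, which remain masked by the other row of $A$. The last component of $Z_s$ turns any disclosure of Bob's seed into a disclosure of $X$.

## III. SK Capacity Results

The first theorem characterizes the capacity functions of finite compound sources.

**Theorem 1.** *Let $\mathcal S$ be finite, and let $c$ be a nonnegative function on its nonempty subsets. The following are equivalent.*

*(i) For every nonempty $\mathcal A\subset\mathcal S$ and every PD $p$ on the nonempty subsets of $\mathcal S$,*
$$c(\mathcal A)\ \ge\ \min_{s\in\mathcal A}\ \sum_{\mathcal T\ni s}p(\mathcal T)\,c(\mathcal T).\tag{2}$$

*(ii) For every $\epsilon>0$ there is a finite compound source with state set $\mathcal S$ such that $|C(\mathcal A)-c(\mathcal A)|<\epsilon$ for all nonempty $\mathcal A$.*

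*(iii) For every $\epsilon>0$ there is a finite compound source with state set $\mathcal S$, and with the same PD of $(X,Y)$ in all states, such that for all nonempty $\mathcal A$,*
$$c(\mathcal A)-\epsilon<C_\to(\mathcal A)\le C(\mathcal A)<c(\mathcal A)+\epsilon .$$

Inequality (2) describes time sharing, in which a fraction $p(\mathcal T)$ of the letters is spent on a protocol designed for $\mathcal T$. For positive $c$, it says that $1/c$, the number of source letters needed per key bit, is fractionally subadditive.

**Corollary 1.** *If the states of a finite compound source have individual capacities $c_s=C(\{s\})>0$, then*
$$\Big(\sum_{s\in\mathcal S}\frac1{c_s}\Big)^{-1}\le C(\mathcal S)\le\min_{s\in\mathcal S}c_s .\tag{3}$$
*Conversely, take any positive numbers $c_s$ and any value in this interval. They are approximated arbitrarily well by the individual capacities and the compound capacity of a source in which only Eve's statistics are unknown.*

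One might hope that the lower end of (3) is approached only by sources that contain very little key relative to their entropy. The second theorem rules this out when the entropy is that of Alice's observation.

**Theorem 2.** *For every prime power $q$ and every $k\ge1$ there is a source with $q+1$ states, the same PD of $(X,Y)$ in all states, and $H(X)=\log|\mathcal X|=9k$, such that every nonempty set $\mathcal A$ of states satisfies*
$$\frac{k}{|\mathcal A|}-2\ \le\ C_\to(\mathcal A)\ \le\ C(\mathcal A)\ \le\ \frac{k}{|\mathcal A|}+48\sqrt k+63 .$$
*All quantities are in $q$-ary symbols.*

Fixing $q\ge b$ and letting $k\to\infty$ gives the example in the abstract. One may instead take a prime $q$ between $\sqrt k$ and $2\sqrt k$. Each state then still has capacity $(1/9+o(1))H(X)$, whereas the compound capacity is $O(\sqrt{H(X)\log H(X)})$ bits.

The constant $1/9$ cannot be replaced by one above $1/2$. Suppose that the PD of $(X,Y)$ is fixed and $c_0=\min_sC(\{s\})$. Then $c_0\le I(X;Y)$ and $c_0\le H(X|Z_s)$ by [1], [2]. Lemma 1 below therefore gives
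$$C_\to(\mathcal S)\ge I(X;Y)-\max_sI(X;Z_s)\ge2c_0-H(X).$$

Both theorems follow from the third, which is the main technical result.

**Theorem 3.** *For a linear source as in Definition 3 and a nonempty $\mathcal A\subset\mathcal S$, let*
$$\Phi(\mathcal A)=\max_{\alpha}\ \min_{s\in\mathcal A}\ \sum_{u\in\mathcal U}\alpha_u\,|g_s^{-1}(u)|,$$
*where $\alpha$ ranges over the PDs on $\mathcal U$. Then, in $q$-ary symbols,*
$$\Phi(\mathcal A)-2\ \le\ C_\to(\mathcal A)\ \le\ C(\mathcal A)\ \le\ \Phi(\mathcal A)+48\sqrt k+63 .$$

*Proof sketch:* For achievability, Alice announces $uA$ on a fraction $\alpha_u$ of the letters.

For the converse, we assign to each letter of an arbitrary protocol a label. It records what the transcript and the key nearly determine there: nothing, one direction of $A$ together with $B$, all of $X$, or both $X$ and $\Lambda$. These labels do not depend on the state. The rest of the source is too random for Alice and Bob to agree on any part of it, so the key essentially depends only on the labeled information.

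Eve can recover that information, except for the symbols $B_j$ with $g(j)=u$ on letters labeled $u$. Each letter carries at most one direction, and the frequencies of the directions give $\alpha$. ∎

## IV. Proofs

Subsection IV-A collects elementary facts. Subsection IV-B proves four lemmas on protocols for linear sources, and Subsection IV-C proves the results of Section III.

### A. Preliminaries

We use two standard inequalities for PDs $\rm P$ and $\rm Q$. If $\psi\ge0$ is positive on the support of $\rm P$, then
$$\mathbb E_{\rm P}\log\psi\le D({\rm P}\|{\rm Q})+\log\mathbb E_{\rm Q}\psi .\tag{4}$$
If $U-W-V$ is a Markov chain under $\rm Q$, then
$$I_{\rm P}(U;V|W)\le D({\rm P}\|{\rm Q}).\tag{5}$$

**Lemma 1** (special case of [3, Theorem 1]). *Suppose that all states in $\mathcal A$ have the same PD of $(X,Y)$. If $U-V-X-YZ_s$ is a Markov chain for all $s\in\mathcal A$, then*
$$C_\to(\mathcal A)\ge I(V;Y|U)-\max_{s\in\mathcal A}I(V;Z_s|U).$$

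**Lemma 2.** *For a finite compound source the following hold.*

*a) If $R<C(\mathcal A)$, the reliability and secrecy conditions of Definition 2 can be met with any prescribed key size $|\mathcal K|\le2^{nR}$. The same holds for $C_\to$.*

*b) Group the states of $\mathcal A$ into classes with the same PD of $(X,Y)$. Then $C(\mathcal A)$ is the smallest capacity of a class.*

*c) Let $0<\theta\le1$. Replace each letter, independently with probability $1-\theta$, by a blank seen by all three terminals. The new source has one-way capacity at least $\theta C_\to(\mathcal A)$ and interactive capacity at most $\theta C(\mathcal A)$.*

*Proof.* a) Reduce the key modulo the prescribed size $L$. The image of the uniform PD has masses at most $1/L+1/|\mathcal K|$. By data processing for relative entropy, the security index grows by at most $\log(1+L/|\mathcal K|)$. This vanishes if the original key has rate larger than $R$.

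By a), we may assume below that $\log|\mathcal K|=O(n)$. A publicly determined event of probability $e^{-\Omega(\sqrt n)}$ then contributes only $o(1)$ to the security index.

b) One inequality is immediate. For the other, Alice and Bob publish their first $\lceil\sqrt n\rceil$ letters and identify the class with error probability $e^{-\Omega(\sqrt n)}$. They run the protocol of that class on the remaining letters, using a common key size for all classes.

c) Let $\gamma>0$ be small. For the first claim, use the first $\lfloor(\theta-\gamma)n\rfloor$ nonblank letters. For the second, simulate $n$ letters of the new source from $\lceil(\theta+\gamma)n\rceil$ original letters, with Alice drawing and announcing the blank positions. In both cases the supply of letters is insufficient only with exponentially small probability. Let $\gamma\to0$. ∎

### B. Decoding and Correlation Lemmas

Fix a linear source, a block length $n$, and a protocol. In this subsection and in the converse of Theorem 3, $X,Y,Z,\Lambda$ denote whole blocks, the subscript $i$ denotes a letter, and $K=K_{\rm A}$. The PD of $(X,\Lambda,F,K)$ does not depend on the state. Eve's seeds $\Xi=(T_i,\xi_i)_{i\le n}$ are independent of these RVs.

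Let $\mathcal L$ be the lattice of subspaces of $\mathbb F^2$, with an extra greatest element $\top$. Put $\ell(\pi)=\dim\pi$ for subspaces and $\ell(\top)=3$. A *labeling* is an element $\pi\in\mathcal L^n$. Order, join, and meet are taken letter by letter, and $\ell(\pi)=\sum_i\ell(\pi_i)$. Since $q+4\le q^3$, there are at most $q^{3n}$ labelings.

For a labeling $\pi$ and a map $g$, define $X_\pi$, $W_\pi$, and $\tilde W_\pi$ letter by letter:

| $\pi_i$ | $X_\pi$ | $W_\pi$ | $\tilde W_\pi$ |
|---|---|---|---|
| $0$ | empty | empty | empty |
| nonzero subspace | $(\pi_iA_i,B_i)$ | $(\pi_iA_i,B_i)$ | $\pi_iM_g(X_i)$ |
| $\top$ | $X_i$ | $(X_i,\Lambda_i)$ | $(X_i,\Lambda_i)$ |

Each family is *monotone*: the RV of a labeling is a function of the RV of any larger labeling. Only $\tilde W$ depends on $g$. Define also
$$r(\pi)=k\sum_i(2-\ell(\pi_i))^+,\qquad w_j(\pi)=jk\,\ell(\pi)+(m-4k)\,|\{i:\pi_i=\top\}|\quad(j=1,4).$$
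The functions $w_j$ are modular:
$$w_j(\pi\vee\pi')+w_j(\pi\wedge\pi')=w_j(\pi)+w_j(\pi').\tag{6}$$

The next lemma is a lattice version of the density-restoring partitions of [12], [13].

**Lemma 3.** *Let $(V_\pi)$ be a monotone family, $\Omega$ an RV, and $w$ a real function on labelings. Put $h_\pi=-\log{\rm P}_{V_\pi|\Omega}(V_\pi|\Omega)$. Let $\tau$ be the random labeling that minimizes $h_\pi-w(\pi)$, with a fixed rule for ties. For a value $(\omega,\pi,v)$ of $G=(\Omega,\tau,V_\tau)$, put*
$$d(\omega,\pi,v)=-\log\Pr(\tau=\pi\mid\Omega=\omega,V_\pi=v).$$
*Then $\mathbb E\,d(G)\le3n$, and the following hold.*

*a) If $\pi'\ge\pi$, then given $G=(\omega,\pi,v)$, each value of $V_{\pi'}$ has probability at most $q^{\,d(\omega,\pi,v)-w(\pi')+w(\pi)}$.*

*b) If $\pi'\le\pi$, then given $\Omega$, $V_{\pi'}$, and the event $\tau=\pi$, the RV $V_\pi$ takes at most $q^{\,w(\pi)-w(\pi')}$ values.*

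*Proof.* We have $\mathbb E\,q^{d(G)}\le\sum_\pi\sum_{\omega,v}\Pr(\Omega=\omega,V_\pi=v)\le q^{3n}$. Jensen's inequality gives $\mathbb E\,d(G)\le 3n$.

For a), consider a value of $V_{\pi'}$ that occurs together with $\tau=\pi$. By minimality and monotonicity, its probability given $(\Omega,V_\pi)=(\omega,v)$ is at most $q^{-w(\pi')+w(\pi)}$. Conditioning further on $\tau=\pi$ multiplies this by at most $q^{d(\omega,\pi,v)}$.

For b), a value of $V_\pi$ that occurs together with $\tau=\pi$ has probability at least $q^{-w(\pi)+w(\pi')}$ given $\Omega$ and $V_{\pi'}$. This bounds the number of such values. ∎

We say that $\tau$ is *selected* by $(V,\Omega,w)$. The next lemma shows that Eve can decode the information selected with the weight $w_4$.

**Lemma 4.** *Fix a state with map $g$. Let $\Omega$ be such that $\Xi$ is independent of $(X,\Lambda,\Omega)$, and let $\sigma$ be selected by $(\tilde W,\Omega,w_4)$. Then*
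$$H(\sigma,\tilde W_\sigma\mid\Omega,Z)\le6n .$$

*Proof.* Let $O=(M_g(X_i)T_i,\ \Lambda_i+\xi_i(X_i))_{i\le n}$, and put $\bar w(\pi)=w_4(\top^n)-w_4(\pi)$. A letter contributes $0$ to $\bar w(\pi)$ if $\pi_i=\top$, and $4k(2-\ell(\pi_i))+m$ otherwise.

Take two values $(x,\lambda)$ and $(x',\lambda')$ of $(X,\Lambda)$. Let $\pi_i=\top$ if they agree at letter $i$. Otherwise let $\pi_i$ be the left kernel of $M_g(x_i-x_i')$. The two values have the same $\tilde W_\pi$.

At a letter where they differ, the first components of $O$ agree with probability $q^{-4k(2-\ell(\pi_i))}$. Independently, the second components agree with probability at most $q^{-m}$. Hence the two values give the same $O$ with probability at most $q^{-\bar w(\pi)}$.

Fix the value of $(X,\Lambda,\Omega)$. Grouping the pairs $(x',\lambda')$ according to $\pi$, and using the minimality of $\sigma$, gives
$$\mathbb E_\Xi\,{\rm P}_{O|\Xi\Omega}(O|\Xi,\Omega)\le\sum_\pi q^{-h_\pi-\bar w(\pi)}\le q^{3n-h_\sigma-\bar w(\sigma)} .$$
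By Jensen's inequality,
$$H(O|\Xi,\Omega)\ge\mathbb E[h_\sigma+\bar w(\sigma)]-3n .$$
Given $(\Xi,\sigma,\tilde W_\sigma)$, the RV $O$ takes at most $q^{\bar w(\sigma)}$ values. Therefore
$$I(\sigma,\tilde W_\sigma;O\mid\Xi,\Omega)\ge\mathbb E\,h_\sigma-3n .$$
On the other hand, independence of $\Xi$ and Lemma 3 give
$$H(\sigma,\tilde W_\sigma\mid\Xi,\Omega)=\mathbb E[h_\sigma+d]\le\mathbb E\,h_\sigma+3n .$$
Subtract these bounds, and note that $Z$ contains $(\Xi,O)$. ∎

Public discussion cannot increase the correlation between Alice and Bob [1], [2]. We need this fact when the conditioning is chosen after the protocol has run. The proof compares with a conditionally independent source, as in [14].

**Lemma 5.** *Let $\Theta$ be any pair of random labelings, jointly distributed with $(X,Y,F,K)$, and let the labeling $\rho$ be a function of $\Theta$. Then*
$$I(X,K;Y\mid F,X_\rho,\Theta)\le\mathbb E\,r(\rho)+6n .$$

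*Proof.* Fix a labeling $\pi$. Given $\Lambda$ and $X_\pi$, the hash value $\varphi_\Lambda(X)$ is uniform on an affine space of dimension at most $r(\pi)$. Hence
$${\rm P}_{Y|X}(y|x)\le q^{r(\pi)}\,{\rm P}_{Y|X_\pi}(y|x_\pi).$$
Using (1), define the PD
$${\rm Q}(\vartheta,x,y,f,\kappa)=|\mathcal L|^{-2n}\,{\rm P}_X(x)\,a_1(f,\kappa,x)\;{\rm P}_{Y|X_{\rho(\vartheta)}}(y|x_{\rho(\vartheta)})\,a_2(f,y).$$
Under $\rm Q$, the pair $(X,K)$ is independent of $Y$ given $(F,X_\rho,\Theta)$. The true PD is pointwise at most $q^{r(\rho(\vartheta))+6n}\,{\rm Q}$. Now apply (5). ∎

The last lemma is the opposite bound. After the selected information has been fixed, almost all of the remaining correlation survives, even when the key is given.

**Lemma 6.** *Let $\tau$ be selected by $(W,(F,K),w_1)$, and put $G=(F,K,\tau,W_\tau)$. Then*
$$I(X;Y|G)\ge\mathbb E\,r(\tau)-(16\sqrt k+7)\,n .$$

*Proof.* Fix a value of $G$, and hence of $\tau$ and $d$. Let $\mu$ be the conditional PD of $X$. For $x$ in its support and a seed sequence $\lambda$, put
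$$\psi(x,\lambda)=\mu\{x':\varphi_{\lambda_i}(x'_i)=\varphi_{\lambda_i}(x_i)\text{ for all }i\}.$$
Once $Y=(\lambda,\varphi_\lambda(x))$ is also given, the posterior of $X$ is supported on this set. Its relative entropy from $\mu$ is thus at least $-\log\psi(x,\lambda)$. Averaging gives
$$I(X;Y|G)\ge-\mathbb E\log\psi(X,\Lambda).\tag{7}$$

*Step 1: a uniform seed.* Let $\Lambda'$ be uniform and independent of everything else. We claim that, for every integer $t\ge1$,
$$\mathbb E_{\Lambda'}\,\psi(x,\Lambda')^t\le q^{\,t(4tn+d-r(\tau))}.\tag{8}$$
The left side is the probability that $t$ independent samples $x^{(1)},\dots,x^{(t)}$ from $\mu$ all have the same hash value as $x$.

Suppose that a sample differs from $x$ by $(A',B')$ at letter $i$. It collides with $x$ in column $j$ exactly when
$$v(A'P_j+N_jB')=0\qquad\text{for all } v\in\mathbb F^2,$$
where $P_j$ is the $j$-th column of $P$. This is a linear equation in $(P_j,N_j)$ with coefficient vector $(vA',\,v\otimes B')$. The pairs $(P_j,N_j)$ are independent and uniform over all columns and letters.

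Fix the first $l-1$ samples, and condition on their all colliding with $x$. Let $\Sigma_i$ be the span of their coefficient vectors at letter $i$. Then $\dim\Sigma_i\le2(t-1)$. Associate with the next sample the labeling
$$\pi_i=\{v\in\mathbb F^2:(vA',v\otimes B')\in\Sigma_i\}.$$
In each column, this sample imposes $2-\dim\pi_i$ new independent equations at letter $i$. Its conditional collision probability is therefore $q^{-r(\pi)}$.

For $v\ne0$, the coefficient vector determines $vA'$ and $B'$. So the samples with a given labeling $\pi$ have at most
$$\prod_i|\Sigma_i|^{\dim\pi_i}\le q^{4(t-1)n}$$
different values of $X_\pi$. Each such value, together with $G$, determines $W_{\tau\vee\pi}$. Since $\pi$ contains no $\top$,
$$w_1(\tau\vee\pi)-w_1(\tau)=r(\tau)-r(\tau\vee\pi)\ge r(\tau)-r(\pi).$$
By Lemma 3a), each value has $\mu$-probability at most $q^{d-r(\tau)+r(\pi)}$.

Sum over these values and over the labelings $\pi$. The next sample collides with conditional probability at most $q^{3n+4(t-1)n+d-r(\tau)}$. Multiplying over $l=1,\dots,t$ proves (8).

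*Step 2: the actual seed.* Let $\mathcal N=\{i:\tau_i\ne\top\}$. Outside $\mathcal N$, both $X_i$ and $\Lambda_i$ are determined by $G$. In particular, $\psi(x,\lambda)$ depends on $\lambda$ only through $\lambda_{\mathcal N}$.

Lemma 3a) with $\pi'=\top^n$ gives
$$H(X,\Lambda|G)\ge(m-4k)\,\mathbb E|\mathcal N|-3n .$$
Since $H(X|G)\le9kn$, it follows that
$$m\,\mathbb E|\mathcal N|-H(\Lambda_{\mathcal N}|G,X)\le(13k+3)n\le16kn .$$
The left side is the average relative entropy of the PD of $\Lambda_{\mathcal N}$, given $(G,X)$, from the uniform PD.

Apply (4) to $\psi^t$ for each value of $(G,X)$, use (8), and average. This yields
$$\mathbb E\log\psi(X,\Lambda)\le\frac{16kn}{t}+4tn+3n-\mathbb E\,r(\tau).$$
Take $t=\lceil2\sqrt k\rceil$ and use (7). ∎

### C. Proof of Main Results

*Proof of Theorem 3.*

**Part a) Achievability.** In this part the RVs denote single letters. A uniform square matrix over $\mathbb F$ has a kernel of expected size less than 2. By Jensen's inequality, its expected corank is at most 1.

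Fix a direction $u$. Given $uA$, the corresponding row of Bob's hash reveals the image of $B$ under a uniform $k\times k$ matrix known to him. Hence
$$I(B;Y|uA)\ge k-1 .$$

For Eve, the pair $(\xi,\Lambda+\xi(X))$ is independent of $(X,T)$ and may be dropped. Give her all $B_j$ with $g(j)\ne u$. Together with $uA$, they determine $uM_g(X)$.

Take $v\notin u$. The remaining row $vM_g(X)T$ has $4k$ symbols. It equals $vA\,T_0$ plus a function of $(B,T)$, where $T_0$ consists of the first $4k$ rows of $T$. Given $(uA,B,T)$, its entropy is the expected rank of $T_0$, which is at least $4k-1$. This row therefore reveals at most one more symbol about $B$, and
$$I(B;Z_s|uA)\le k-|g_s^{-1}(u)|+1 .$$

Let $\mathsf u\sim\alpha$ be an independent direction. Lemma 1 with $U=(\mathsf u,\mathsf uA)$ and $V=(U,B)$ gives $C_\to(\mathcal A)\ge\Phi(\mathcal A)-2$.

**Part b) Converse.** Fix a protocol, and let $\tau$ and $G$ be as in Lemma 6. They do not depend on the state. Choose a PD $\alpha$ on $\mathcal U$ such that
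$$n\alpha_u\ge\mathbb E\,|\{i:\tau_i=u\}|\qquad\text{for all }u\in\mathcal U .$$
We show that, for every state $s$,
$$H(K|F,Z_s)\le n\sum_u\alpha_u|g_s^{-1}(u)|+(48\sqrt k+63)\,n+3H(K|F,Y).\tag{9}$$

Fix $s$, and write $g=g_s$ and $Z=Z_s$. Let $\Gamma$ be the list of the symbols $B_{i,j}$ for which $\tau_i$ is a direction and $g(j)=\tau_i$. Then
$$H(\tau,\Gamma)\le3n+n\sum_u\alpha_u|g^{-1}(u)| .\tag{10}$$
Let $\Omega$ consist of $F$, $\tau$, $\Gamma$, and all $B_{i,j}$ with $g(j)=*$. Let $\sigma$ be selected by $(\tilde W,\Omega,w_4)$. Define
$$\Theta=(\tau,\sigma),\qquad\rho=\tau\wedge\sigma,\qquad\Psi=(\Omega,\sigma,\tilde W_\sigma),$$
$$\nu=k\,\mathbb E[\ell(\tau)-\ell(\rho)],\qquad\eta=16(\sqrt k+1)\,n+H(K|F,Y).$$
The quantity $\nu$ measures the part of $\tau$ that Eve's labeling $\sigma$ fails to cover. We bound it by comparing the minimizers for the two weights, an idea from parametric submodular minimization [15].

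*Step 1: the key is nearly determined by $X_\rho$.* The chain rule gives
$$I(X,K;Y|F,X_\rho,\Theta)\ge H(K|F,X_\rho,\Theta)-H(K|F,Y)+I(X;Y|F,K,X_\rho,\Theta).$$
Given $\Theta$, the RV $W_\tau$ consists of a function of $X$ and a function of $Y$, and it determines $X_\rho$. Additional conditioning on a function of either argument cannot increase a mutual information. The last term is therefore at least
$$I(X;Y|G,\sigma)\ge I(X;Y|G)-3n .$$
Since $\mathbb E[r(\rho)-r(\tau)]\le\nu$, Lemmas 5 and 6 now give
$$H(K|F,X_\rho,\Theta)\le\nu+\eta .\tag{11}$$

*Step 2: $W_\rho$ is nearly determined by $\Psi$.* Since $\rho_i\le\sigma_i$, the RV $\Psi$ determines the required rows of $A_i$. It determines $(X_i,\Lambda_i)$ if $\rho_i=\top$. Only $B_i$ may be missing, and it is needed only if $\rho_i\ne0$.

Suppose that $0\ne\rho_i=\tau_i$. Then $B_i$ is also determined, as the following cases show.

- If $\sigma_i=\top$, then $\tilde W_\sigma$ contains $B_i$.
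- If $\sigma_i=\mathbb F^2$, then $M_g(X_i)$ gives all $B_{i,j}$ with $g(j)\ne*$.
- Otherwise $\sigma_i=\tau_i=u$ is a direction. Then $uM_g(X_i)$ gives the symbols with $g(j)\notin\{u,*\}$, and $\Gamma$ gives those with $g(j)=u$.

The symbols with $g(j)=*$ belong to $\Omega$.

Supplying $B_i$ at the letters with $\rho_i\ne\tau_i$ costs at most $\nu$ symbols on average. Hence $H(W_\rho|\Psi)\le\nu$. Together with (11), this gives
$$H(K,W_\rho|\Psi)\le2\nu+\eta .\tag{12}$$

*Step 3: $\nu$ is small.* Lemma 3b), applied to $\tau$, yields
$$H(W_\tau|F,K,W_\rho,\Theta)\le\mathbb E[w_1(\tau)-w_1(\rho)].$$
The RV $\tilde W_{\tau\vee\sigma}$ is a function of $(W_\tau,\Psi)$. By (12),
$$H(\tilde W_{\tau\vee\sigma}|\Psi)\le2\nu+\eta+\mathbb E[w_1(\tau)-w_1(\rho)].\tag{13}$$
Next apply Lemma 3a) to $\sigma$ with $\pi'=\tau\vee\sigma$, which is determined by $\Psi$. Using (6),
$$\begin{aligned}H(\tilde W_{\tau\vee\sigma}|\Psi)&\ge\mathbb E[w_4(\tau\vee\sigma)-w_4(\sigma)]-3n\\&=\mathbb E[w_4(\tau)-w_4(\rho)]-3n\\&=\mathbb E[w_1(\tau)-w_1(\rho)]+3\nu-3n .\end{aligned}$$
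Comparison with (13) shows that $\nu\le\eta+3n$.

*Step 4: conclusion.* The RV $\Omega$ is a function of $(F,Z,\tau,\Gamma)$. It is also a function of $(X,\Lambda,F,K)$, so Lemma 4 applies. By (10), Lemma 4, and (12),
$$\begin{aligned}H(K|F,Z)&\le H(\tau,\Gamma)+H(\sigma,\tilde W_\sigma|\Omega,Z)+H(K|\Psi)\\&\le n\sum_u\alpha_u|g^{-1}(u)|+9n+2\nu+\eta\\&\le n\sum_u\alpha_u|g^{-1}(u)|+15n+3\eta .\end{aligned}$$
This is (9).

Suppose now that the protocol satisfies Definition 2 for $\mathcal A$. Fano's inequality gives $H(K|F,Y)\le1+\delta\log|\mathcal K|$. Secrecy gives $\log|\mathcal K|<H(K|F,Z_s)+\delta$ for every $s\in\mathcal A$. The same $\alpha$ appears in (9) for all states, so
$$(1-3\delta)\log|\mathcal K|\le n\big(\Phi(\mathcal A)+48\sqrt k+63\big)+3+\delta .$$
Divide by $n$, and let $n\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 2.* Take $\mathcal S=\mathcal U$, and let $g_u$ be the constant map with value $u$. Then
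$$\Phi(\mathcal A)=\max_\alpha\min_{u\in\mathcal A}k\alpha_u=k/|\mathcal A| ,$$
and Theorem 3 applies. ∎

*Proof of Theorem 1.* The implication (iii)⇒(ii) is immediate.

**(ii)⇒(i).** Condition (2) is preserved under limits, so it suffices to prove it for the capacity function $C$ of an arbitrary source. By Lemma 2b), we may assume that all states in $\mathcal A$ have the same PD of $(X,Y)$. Write $R$ for the right side of (2), assume $R>0$, and fix a small $\gamma>0$.

Give each set $\mathcal T$ that meets $\mathcal A$ a separate block of $\lfloor p(\mathcal T)n\rfloor$ letters. On this block, run a protocol for $\mathcal T\cap\mathcal A$. Since $C(\mathcal T\cap\mathcal A)\ge C(\mathcal T)$, Lemma 2a) allows its key to consist of
$$n_{\mathcal T}=\big(\lfloor p(\mathcal T)C(\mathcal T)/\gamma\rfloor-1\big)^+$$
symbols of the field with $2^{\lfloor\gamma n\rfloor}$ elements. All these keys are reliable in every state of $\mathcal A$.

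Put $n_0=\min_{s\in\mathcal A}\sum_{\mathcal T\ni s}n_{\mathcal T}$. Multiply the vector of all key symbols by a Vandermonde matrix with $n_0$ rows and distinct nodes, which exists for large $n$. The product is the final key.

In state $s$, choose $n_0$ symbols from keys with $s\in\mathcal T$. The blocks are independent. Hence the security index of these symbols, given Eve's view and all other symbols, is at most the sum of the indices of those keys. Any $n_0$ columns of the matrix are invertible. Given the other symbols, the final key is thus a bijective function of the chosen ones, and its security index tends to zero as well.

The rate tends to $\gamma n_0\ge R-2^{|\mathcal S|+1}\gamma$. Let $\gamma\to0$.

**(i)⇒(iii).** Put $\bar c=\sum_{\mathcal T}c(\mathcal T)$. If $\bar c=0$, a constant source suffices. Otherwise fix a prime $q\ge2^{|\mathcal S|}$, and assign distinct directions $u_{\mathcal T}$ to the nonempty subsets $\mathcal T$. Choose disjoint sets $\mathcal J_{\mathcal T}\subset[k]$ with
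$$|\mathcal J_{\mathcal T}|=\lfloor kc(\mathcal T)/\bar c\rfloor .$$
Define $g_s(j)=u_{\mathcal T}$ if $j\in\mathcal J_{\mathcal T}$ and $s\in\mathcal T$, and $g_s(j)=*$ otherwise.

Nothing is gained by giving mass to an unused direction. Hence $\Phi(\mathcal A)$ differs by at most 1 from
$$\frac k{\bar c}\,\max_p\min_{s\in\mathcal A}\sum_{\mathcal T\ni s}p(\mathcal T)c(\mathcal T)=\frac k{\bar c}\,c(\mathcal A).$$
In this identity, "$\le$" is (2), and "$\ge$" follows by concentrating $p$ on $\mathcal A$.

For large $k$, apply Lemma 2c) with $\theta=\bar c/(k\log_2q)\le1$. By Theorem 3, the capacities of the resulting source, in bits, satisfy
$$c(\mathcal A)-\frac{3\bar c}{k}\le C_\to(\mathcal A)\le C(\mathcal A)\le c(\mathcal A)+\frac{(48\sqrt k+63)\,\bar c}{k}.$$
Its PD of $(X,Y)$ does not depend on the state. Let $k\to\infty$. ∎

*Proof of Corollary 1.* The upper bound in (3) is immediate. The lower bound is (2) with $p(\{s\})$ proportional to $1/c_s$.

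For the converse, let $\beta\ge1$ and consider
$$c'(\mathcal A)=\min_{s\in\mathcal A}c_s,\qquad c''(\mathcal A)=\beta\Big(\sum_{s\in\mathcal A}c_s^{-1}\Big)^{-1}.$$
The function $c'$ satisfies (2), as is seen by choosing $s\in\mathcal A$ with the smallest $c_s$. So does $c''$, because
$$\sum_{s\in\mathcal A}c_s^{-1}\sum_{\mathcal T\ni s}p(\mathcal T)c''(\mathcal T)\le\beta .$$
Condition (2) is preserved under pointwise minima. Thus $c=\min\{c',c''\}$ satisfies it. We have $c(\{s\})=c_s$, and $c(\mathcal S)$ covers the interval in (3) as $\beta$ varies. Apply Theorem 1(iii). ∎

## V. Conclusion

For finite compound sources with unlimited interactive communication, the time-sharing inequalities describe the closure of the set of capacity functions. Knowing the capacity of every proper subset of the states therefore guarantees nothing beyond time sharing. Uncertainty about the eavesdropper alone can cost the full factor $b$, even when each of the $b$ states allows a key of about one ninth of Alice's entropy. On the linear sources that show this, the one-way bound of [3] is optimal among all interactive protocols up to an additive $O(\sqrt k)$.

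Two questions remain open. The first is the critical fraction of $H(X)$ above which the individual capacities force a compound capacity linear in $H(X)$, for any number of states. Our results place it between $1/9$ and $1/2$. The second concerns Bob's entropy, which is of order $k^2$ in Definition 3. We do not know whether the same loss occurs when the individual capacities are a fixed fraction of both $H(X)$ and $H(Y)$.

## References

[1] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[3] N. Tavangaran, H. Boche, and R. F. Schaefer, "Secret-key generation using compound sources and one-way public communication," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 1, 2017; arXiv:1601.07513.

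[4] H. Boche and G. Janßen, "Distillation of secret key from a class of compound memoryless quantum sources," arXiv:1604.05530, 2016.

[5] H. Tyagi and S. Watanabe, "Universal multiparty data exchange and secret key agreement," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017; arXiv:1605.01033.

[6] A. Khisti, "Interference alignment for the multiantenna compound wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011; arXiv:1002.4548.

[7] Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[8] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, vol. 10, no. 4, 1997.

[9] B. Fuller, L. Reyzin, and A. Smith, "When are fuzzy extractors possible?" in *Proc. ASIACRYPT*, 2016.

[10] U. M. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

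[11] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[12] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. IEEE FOCS*, 2017.

[13] S. Coretti, Y. Dodis, S. Guo, and J. Steinberger, "Random oracles and non-uniformity," in *Proc. EUROCRYPT*, 2018.

[14] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

[15] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, no. 2, 1978.
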